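# When Is Inverse Propensity Weighting Necessary? Regret and Efficiency in Sparse Contextual Bandits Beyond Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse propensity weighting (IPW) is usually considered wasteful when rewards follow a correctly specified linear model. We show that it becomes asymptotically efficient in sparse linear contextual bandits once the sparsity $s$ satisfies $s\log d\gg\sqrt T$. For an $\varepsilon$-greedy policy with fixed $\varepsilon$, the local minimax variance of an arm coefficient jumps to the IPW variance at this threshold. Consequently, covariate diversity does not in general remove the conflict between regret and inference, even if the covariance matrix is known. For regret budgets $R$ above the cost of greedy learning, the minimax width of a confidence interval is of order
$$T^{-1/2}+\min\{s\log d/T,\;R^{-1/2}\}.$$
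When $R=o(T)$ and $s\log d\gg T/\sqrt R$, we also find the exact optimal product of regret and variance, and attain it in polynomial time. The lower bounds follow from one construction: mixtures of exactly linear sparse models with a common covariance matrix can imitate an arbitrary small nonlinear perturbation of the rewards.

*Keywords:* linear contextual bandit, sparsity, inverse propensity weighting, efficiency bound, regret

## 1 Introduction

A clinic that learns a dosing rule from its patients has two aims. It should treat those patients well, and it should afterwards be able to report which of their characteristics affect the response. Online platforms face the same pair of aims. Randomizing a decision helps the report and costs reward, so it matters when randomization can be skipped. We study this question when the number $d$ of characteristics may exceed the number $T$ of decisions, and only $s$ of them affect each reward.

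### 1.1 Two Ways to Debias a Sparse Bandit

Duan, Ma, Jiang and Xia (2024) give two procedures for inference on a coefficient in a two-armed sparse linear contextual bandit.

- The first runs an $\varepsilon$-greedy policy and debiases by IPW. It inverts the covariance matrix $\Sigma$, and its variance grows as exploration decreases.
- The second runs a greedy policy and debiases by average weighting (AW), without propensities. It inverts the matrices $\Lambda_0,\Lambda_1$, the parts of $\Sigma$ contributed by the regions where each arm is optimal.

When both $\Lambda_i$ are well conditioned, which is called *covariate diversity*, the second procedure has variance $O(1/T)$ together with small regret. This suggests that under diversity one should neither explore nor weight. Shen et al. (2026) likewise conclude that propensity weighting degrades efficiency in stable linear designs.

Both central limit theorems of Duan et al. assume at least $s\log d=o(\sqrt T)$. In ordinary sparse regression, knowing $\Sigma$ removes the need for this restriction (Cai and Guo, 2017; Javanmard and Montanari, 2018). In a bandit, knowing $\Sigma=\Lambda_0+\Lambda_1$ determines the matrix used by IPW but neither matrix used by AW. This asymmetry leads to our question.

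*If the linear model is exactly right and the covariates are diverse, can the larger variance of IPW ever be unavoidable?*

### 1.2 Main Contributions

It can, including the constant.

*Exact efficiency of IPW.* Consider an $\varepsilon$-greedy policy with fixed $\varepsilon$. For $s\log d\ll\sqrt T$, standard debiasing attains the AW variance. For $s\log d\gg\sqrt T$, we prove that no estimator improves on the IPW variance in the local minimax sense, and that an IPW estimator attains it. In a Gaussian example with $\varepsilon=0.1$, the variance rises from $2/T$ to about $10.5/T$.

*The tradeoff under covariate diversity.* We determine the minimax interval width under a regret budget $R$. Root-$T$ inference with sublinear regret is possible only when $s\log d=O(\sqrt T)$. If $R=o(T)$ and $s\log d\gg T/\sqrt R$, then for the difference of the two arms' first coefficients the optimal procedure satisfies
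$$\text{regret}\times\text{variance}\;\sim\;\Big(\mathbb E\Big[\,|e_1^\top\Sigma^{-1}X|\;|\langle\beta_1-\beta_0,X\rangle|^{1/2}\Big]\Big)^2 .$$
The lower bound covers all adaptive policies and all estimators.

*Hidden nonlinearity.* Given small nonlinear perturbations of the two reward functions, we construct sparse linear instances whose mixture cannot be distinguished from the nonlinear model. They all have exactly the original $\Sigma$. At the scale relevant to inference, linearity then places no restriction on the rewards, and the nonparametric efficiency bound applies.

These results concern sparsity levels outside the range of Duan et al. and do not contradict their theorems.

### 1.3 Other Related Works

*Inference in sparse regression.* Cai and Guo (2017) obtain the width $T^{-1/2}+s\log d/T$ for unknown covariance. Their lower bound plants the same sparse vector in the coefficients and in the covariance matrix, and it is the closest predecessor of our construction. Bradic, Chernozhukov, Newey and Zhu (2019) treat approximate sparsity. We keep the covariance fixed and hide an arbitrary function, which is what gives exact constants. Hiding a non-product law in a random direction while matching low moments is familiar from Diakonikolas, Kane and Stewart (2017). Janková and van de Geer (2018) and van de Geer (2017) study Cramér–Rao bounds for sparse models. Our bound can exceed the Cramér–Rao variance by an unbounded factor. Deshpande, Javanmard and Mehrabi (2019) debias adaptive data below the square-root threshold.

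*The role of propensity scores.* Augmented IPW is efficient when the outcome regression is unrestricted (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998). Robins and Ritov (1997) show that propensities cannot be ignored when that regression is arbitrarily rough. For very sparse linear outcomes they can be ignored (Athey, Imbens and Wager, 2018), and a propensity model permits less sparse outcomes (Bradic, Wager and Zhu, 2019). We find a Robins–Ritov phenomenon inside a correctly specified, consistently estimable linear model.

*Regret versus inference.* Simchi-Levi and Wang (2023) prove an inverse-square-root tradeoff for bandits without covariates. Ma, Cai and Wei (2026) extend it, up to constants, to several structured models. They list sparse linear bandits as open and point to sparse mixtures as the natural tool. Their argument uses reward perturbations that vanish at optimal actions. In our contextual model, diversity says that no nonzero *linear* perturbation does so. Hidden nonlinear perturbations fill that role.

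## 2 Model, Algorithm and Regret

### 2.1 The Sparse Two-Armed Model

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or the supremum norm of a function. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The standard normal distribution function is $\Phi$.

An instance is a triple $I=(P,\beta_0,\beta_1)$. In round $t$ the learner sees an independent context $X_t\sim P$ in $\mathbb R^d$, chooses $a_t\in\{0,1\}$, and receives
$$y_t=\langle\beta_{a_t},X_t\rangle+\xi_t,\qquad \xi_t\overset{\text{iid}}\sim N(0,1).$$
Put $\theta=\beta_1-\beta_0$, $a^*(x)=\mathbf 1(\theta^\top x>0)$ and $\Delta(x)=|\theta^\top x|$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta(X_t)\mathbf 1\{a_t\ne a^*(X_t)\}.$$
Define
$$\Sigma=\mathbb E[XX^\top],\qquad \Lambda_i=\mathbb E[XX^\top\mathbf 1\{a^*(X)=i\}],\qquad \omega=\Sigma^{-1}e_1 .$$
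The target is $\tau=c_0\beta_{0(1)}+c_1\beta_{1(1)}$ for a fixed $(c_0,c_1)\neq0$. This includes the first coefficient of either arm and the difference between them.

**Assumption 1.** For constants $K\ge1$ and $\nu\in(0,1]$:

- (a) $\|u^\top X\|_{\psi_2}\le K\|u\|$ for all $u$. Also $\|\beta_i\|\le K$, $\|\beta_i\|_0\le s$ and $\|\omega\|_0\le s_\Omega$.
- (b) *Margin:* $\mathbb P(\Delta(X)\le h)\le Kh^\nu$ for all $h>0$.
- (c) *Diversity:* $\lambda_{\min}(\Lambda_i)\ge1/K$ for $i=0,1$.

Let $\mathcal I(s,K)$ be the class of such instances. Contexts need not be centered, so an intercept is allowed. Throughout, $T\to\infty$ and, for a fixed $\iota>0$,
$$T\le d^{100},\qquad 2\le s\le d^{1/2-\iota},\qquad 1\le s_\Omega\le s,\qquad s\,s_\Omega\log^2d\,\log^2T=o(T).\tag{1}$$
For bounded $s_\Omega$ and polynomial $d$, this allows $s$ to be nearly linear in $T$. Limits hold along arbitrary sequences of instances, and hence uniformly. Constants $c,C$ depend only on $K,\nu,\iota,c_0,c_1$. We set
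$$\kappa=\frac{s\log d}{T},\qquad R_0=T\kappa^{(1+\nu)/2}\log^2T .$$
The quantity $R_0$ will bound the cost of greedy learning. For $\nu=1$ it equals $s\log d\log^2T$.

### 2.2 Greedy Learning Followed by Fixed Exploration

The first stage is a conventional forced-sampling and greedy scheme; compare Bastani, Bayati and Khosravi (2021) and Lee, Hwang and Oh (2025). It lasts $o(T)$ rounds. Let $\mu(N)=C_\mu\sqrt{\log d/N}$. We choose $C_\mu$ sufficiently large, and then the constant $C_n$ below.

**Algorithm 1.**

*Stage 1.* Run epochs $k=0,\dots,k_*$ of lengths $n_k=2^k\lceil C_ns\log d\rceil$, where $k_*$ is the first index with $n_k\ge T/\log T$.

1. In epoch $0$, choose arms by a fair coin.
2. After each epoch $k<k_*$, use only its data to compute
$$\hat\beta_i\in\arg\min_b\ \frac1{2n_k}\sum_t\mathbf 1(a_t=i)(y_t-X_t^\top b)^2+\mu(n_k)\|b\|_1 .$$
In the next epoch play $\hat a(x)=\mathbf 1(\hat\theta^\top x>0)$, where $\hat\theta=\hat\beta_1-\hat\beta_0$.
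3. From the sample second-moment matrix $\hat\Sigma$ of epoch $k_*-1$, compute
$$\hat\omega\in\arg\min_b\ \tfrac12b^\top\hat\Sigma b-b_{(1)}+\mu(n_{k_*-1})\|b\|_1 ,$$
with $\hat\omega=0$ if no minimizer exists. This is the program of Duan et al.

*Stage 2.* Freeze the estimates. In each of the remaining $n$ rounds, play $1-\hat a(X_t)$ with probability $p(X_t)$ and $\hat a(X_t)$ otherwise.

We use two exploration rules. The *uniform rule* is $p\equiv\varepsilon/2$, with $\varepsilon\in[0,1]$. For the *budgeted rule*, set
$$\hat u(x)=|c_{1-\hat a(x)}\,\hat\omega^\top x|,\qquad \hat\Delta(x)=|\hat\theta^\top x|,\qquad \eta=(\log T)^{-1/4}.$$
Let $\hat G$ be the average of $\hat u\hat\Delta^{1/2}$ over the contexts of epoch $k_*$. Given a budget $R$, take
$$p(x)=\min\Big\{\frac12,\ \frac{R\,q(x)}{T\hat G}\Big\},\qquad q=\eta+\frac{\hat u}{\hat\Delta^{1/2}+\eta}.\tag{2}$$
This is a regularized form of the classical Neyman allocation with unequal sampling costs.

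### 2.3 Regret Guarantee

**Theorem 1.** On $\mathcal I(s,K)$, the uniform rule has $\mathrm{Reg}_T\le C(R_0+\varepsilon T)$. If $R_0\ll R\ll T$, the budgeted rule has $\mathrm{Reg}_T\le(1+o(1))R$.

## 3 Inference With and Without Propensities

Let $\pi_i(x)$ be the probability of playing arm $i$ at context $x$ in Stage 2. With sums over that stage, define
$$\hat\tau^{\rm IPW}=\sum_ic_i\hat\beta_{i(1)}+\frac1n\sum_t\frac{c_{a_t}\hat\omega^\top X_t}{\pi_{a_t}(X_t)}\,(y_t-X_t^\top\hat\beta_{a_t}),\qquad
\hat v=\frac1{n^2}\sum_t\Big(\frac{c_{a_t}\hat\omega^\top X_t}{\pi_{a_t}(X_t)}\Big)^2.$$
The limiting variances are described by
$$V_\varepsilon=\sum_ic_i^2\Big\{\frac{\omega^\top\Lambda_i\omega}{1-\varepsilon/2}+\frac{\omega^\top\Lambda_{1-i}\omega}{\varepsilon/2}\Big\},\qquad
G=\mathbb E\big[\,|c_{1-a^*(X)}\,\omega^\top X|\,\Delta(X)^{1/2}\big].$$

**Theorem 2.** Consider either

- (i) the uniform rule with $\varepsilon T\to\infty$, and $v=V_\varepsilon/T$; or
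- (ii) the budgeted rule with $R_0\ll R\ll T$, and $v=G^2/R$.

Then, on $\mathcal I(s,K)$,
$$\frac{\hat\tau^{\rm IPW}-\tau}{\sqrt v}\overset{d}{\longrightarrow}N(0,1),\qquad \frac{\hat v}{v}\overset{p}{\longrightarrow}1 .$$

For comparison we record what can be done without propensities. Stage 2 is not adaptive, so the method of Javanmard and Montanari (2014) applies directly. Let $\tilde\beta_i$ be the Lasso fitted on Stage 2 with penalty $\mu(n)$. For each arm choose weights $(w_t)_{t:a_t=i}$ of least Euclidean norm subject to
$$\Big\|\frac1n\sum_{t:a_t=i}w_tX_t-e_1\Big\|_\infty\le\mu(n),$$
with zero weights if this is infeasible. Put
$$\hat\tau^{\rm AW}=\sum_ic_i\tilde\beta_{i(1)}+\frac1n\sum_tc_{a_t}w_t(y_t-X_t^\top\tilde\beta_{a_t}),$$
$$A_\varepsilon=\sum_ic_i^2\,e_1^\top\big\{(1-\tfrac\varepsilon2)\Lambda_i+\tfrac\varepsilon2\Lambda_{1-i}\big\}^{-1}e_1 .$$

**Proposition 1.** Under the uniform rule with any $\varepsilon\in[0,1]$, on $\mathcal I(s,K)$ and for every $z>0$,
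$$\liminf\ \mathbb P\big(|\hat\tau^{\rm AW}-\tau|\le z\sqrt{A_\varepsilon/T}+C\kappa\big)\ge2\Phi(z)-1 .$$

The quantity $A_0/T$ is the AW variance of Duan et al. Under diversity $A_\varepsilon\asymp1$, while $V_\varepsilon\asymp1/\varepsilon$. One might hope to keep the smaller variance and remove the bias allowance $C\kappa$. The next section rules this out.

## 4 Efficiency of Inverse Propensity Weighting

### 4.1 Hiding a Nonlinearity in a Sparse Linear Model

Our lower bounds hold locally at every instance with a large block of pure noise covariates. Let $d_1=\lfloor d/4\rfloor$.

**Definition 1.** An instance $I\in\mathcal I(s/2,K)$ is a *reference instance* if $X=(U,Z)$, where:

- $U$ contains coordinate $1$ and the supports of $\beta_0,\beta_1$;
- $Z\in\mathbb R^{2d_1}$ is independent of $U$, with iid symmetric coordinates of variance one and density at most $K$.

Its *neighborhood* $\mathcal N(I)$ consists of all $I'\in\mathcal I(s,K')$ with
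$$\Sigma'=\Sigma,\qquad \|dP'/dP-1\|_\infty\le T^{-1/7},\qquad \max_i\|\beta_i'-\beta_i\|\le T^{-1/7}.$$
Here $K'$ is a sufficiently large constant depending on $K$ and $\nu$.

The law of $U$ is otherwise arbitrary. In all lower bounds the learner may know $I$, and hence $\Sigma$. For a small constant $c_*>0$, put
$$\alpha^2=\min\{c_*\kappa,\ (T\log T)^{-1/3}\}.$$
Given functions $f=(f_0,f_1)$ of $U$, let $Q_f$ be the *nonlinear* environment in which $X\sim P$ and arm $i$ pays
$$\langle\beta_i,X\rangle+f_i(U)+N(0,1+\alpha^2).$$

**Theorem 3.** Let $I$ be a reference instance and let $T$ be large. For any measurable $f$ with $\|f_i\|_\infty\le\alpha^2$, there is a finite family $\{I_{f,S}\}_S\subset\mathcal N(I)$ with the following properties.

- (i) Every member has target $\tau(I)+\sum_ic_i\,\mathbb E[(\omega^\top X)f_i(U)]$.
- (ii) For every policy, the law of the trajectory under $Q_f$ is within total variation distance $C/\sqrt{\log T}$ of the uniform mixture of its laws under $I_{f,S}$.
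- (iii) If $\mathbb EU=0$ and $\mathbb Ef_i(U)=0$ for both $i$, the members can be chosen with centered contexts.

The construction splits $f_i$ into its linear projection and a residual. The projection is added to $\beta_i$. The residual is carried by about $s/2$ unknown coordinates of $Z$, each slightly correlated with it and each given a small coefficient. These effects are too small to locate. Because the residual is orthogonal to $U$, the correlations leave $\Sigma$ unchanged, although they can change how it splits into $\Lambda_0+\Lambda_1$.

### 4.2 Exact Lower Bounds

We say that $v$ is an *efficiency bound* for a policy at $I$ if, for every estimator $\hat\tau$ and every $z>0$,
$$\limsup_{T\to\infty}\ \inf_{I'\in\mathcal N(I)}\mathbb P_{I'}\big(|\hat\tau-\tau(I')|\le z\sqrt v\big)\le2\Phi(z)-1 .\tag{3}$$
No unbiasedness or regularity of $\hat\tau$ is required.

**Theorem 4.** Let $I$ be a reference instance. Suppose $R_0\le R\le T$ and $\kappa\sqrt R\to\infty$. Then $G(I)^2/R$ is an efficiency bound at $I$ for every policy whose regret on $\mathcal N(I)$ is at most $(1+o(1))R$.

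An *$\varepsilon$-greedy policy* with deterministic schedule $\varepsilon_t\in[0,1]$ chooses a tentative arm by any adaptive rule, then switches arms with probability $\varepsilon_t/2$ using an independent coin. Write $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$.

**Theorem 5.** Let $I$ be a reference instance. Suppose $T\bar\varepsilon\ge R_0$ and $\kappa\sqrt{T\bar\varepsilon}\to\infty$. Then $V_{\bar\varepsilon}(I)/T$ is an efficiency bound at $I$ for every $\varepsilon$-greedy policy whose tentative arms have regret $o(T\bar\varepsilon)$ uniformly on $\mathcal N(I)$.

Both bounds are attained. By Lemma 1 in the supplement, $G$ and $V_\varepsilon$ vary by a factor $1+o(1)$ over $\mathcal N(I)$. Theorems 1 and 2, applied with $K'$, therefore give equality in (3) for the budgeted rule when $R_0\ll R\ll T$. They also give equality for the uniform rule when $\varepsilon T\gg R_0$.

In particular, fix $\varepsilon\in(0,1)$ and suppose $R_0=o(T)$. The variance $A_\varepsilon/T$ is attainable when $s\log d\ll\sqrt T$. The best attainable variance is exactly $V_\varepsilon/T$, to first order, when $s\log d\gg\sqrt T$.

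**Remark 1.** For $\varepsilon_t=ct^{-\gamma}$ with $\gamma>0$, the IPW variance formula of Duan et al. for arm $i$ has leading term
$$\frac{2\,\omega^\top\Lambda_{1-i}\omega}{c(1+\gamma)}\,T^{\gamma-1}.$$
The bound in Theorem 5 is asymptotically $1-\gamma^2$ times this expression. Its hypotheses force $\gamma<1/3$, so wherever it applies, at least $8/9$ of that variance is unavoidable.

## 5 The Minimax Tradeoff Under Covariate Diversity

Let $\mathrm{rad}(R)$ be the infimum of all $L$ for which some policy and estimator satisfy
$$\mathrm{Reg}_T\le R\quad\text{and}\quad\mathbb P(|\hat\tau-\tau|\le L)\ge0.95\qquad\text{on all of }\mathcal I(s,K).$$

**Theorem 6.** Let $K$ be a sufficiently large constant. For $R_0\ll R\le T$,
$$\mathrm{rad}(R)\asymp\frac1{\sqrt T}+\min\Big\{\frac{s\log d}T,\ \frac1{\sqrt R}\Big\}.$$
The lower bound persists if the contexts are known to be centered, with entries bounded by $\sqrt3$ and $\Sigma=I_d$.

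For $s\log d\lesssim\sqrt T$ there is no tradeoff. Above that threshold, additional regret does not improve the order of the width until $R$ reaches $(T/(s\log d))^2$. From there the width is $R^{-1/2}$, as in a bandit without covariates, and root-$T$ inference needs linear regret.

We do not determine the exact constant in the window $\kappa\sqrt R\asymp1$, and we do not treat budgets of order $R_0$ or smaller.

## 6 A Numerical Example

The following values are evaluations of our formulas. Let $X\sim N(0,I_d)$, $\beta_1=e_2$, $\beta_0=0$ and $\tau=\beta_{1(1)}$. This is a reference instance with $\nu=1$ and $\Lambda_0=\Lambda_1=I_d/2$. Hence
$$A_\varepsilon=2,\qquad V_\varepsilon=\frac{2}{\varepsilon(2-\varepsilon)}.$$

| $\varepsilon$ | $T\times$ variance attained if $s\log d\ll\sqrt T$ | Optimal $T\times$ variance if $s\log d\gg\sqrt T$ |
|---|---|---|
| 1 | 2 | 2 |
| 0.5 | 2 | 2.67 |
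| 0.1 | 2 | 10.53 |
| 0.01 | 2 | 100.50 |

Under a sublinear budget in the range of Theorem 4, the optimal product of regret and variance is
$$G^2=\big(\tfrac12\,\mathbb E|X_{(1)}|\;\mathbb E|X_{(2)}|^{1/2}\big)^2\approx0.108 .$$
Uniform exploration gives $\frac12\mathbb E|X_{(2)}|\approx0.399$. It therefore spends about $3.7$ times as much regret for the same precision.

---

# Supplementary Material

Throughout, $T$ is sufficiently large. Assumption 1 implies that all eigenvalues of $\Sigma$, and $\|\omega\|$, are of constant order. Condition (1) implies $\kappa\log^2T\to0$.

## A Technical Lemmas

For a vector $\theta'$, write $a_{\theta'}(x)=\mathbf 1(\theta'^\top x>0)$ and $\Lambda_i(\theta')=\mathbb E[XX^\top\mathbf 1\{a_{\theta'}(X)=i\}]$.

**Lemma 1.** Under Assumption 1, $G\asymp1$ and $V_\varepsilon\asymp1/\varepsilon$. If $\|\theta'-\theta\|\le\delta\le1$, then
$$\mathbb P(a_{\theta'}\ne a^*)\le C\delta^{\nu/2},\qquad \|\Lambda_i(\theta')-\Lambda_i\|\le C\delta^{\nu/4},$$
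$$\mathbb E[\Delta\mathbf 1(a_{\theta'}\ne a^*)]\le C(\delta^2\log T)^{(1+\nu)/2}+C/T .$$
The expressions defining $G$ and $V_\varepsilon$ change by a factor $1+o(1)$ if $\theta$ and $\omega$ move by $o(1)$ and $P$ is multiplied by a density that is uniformly $1+o(1)$.

**Lemma 2.** Let $(X_t,B_t)_{t\le N}$ be iid with $X_t\sim P$, $B_t\in\{0,1\}$ and $A=\mathbb E[BXX^\top]\succeq I_d/(2K)$. Let the $\xi_t$ be standard normal and independent of these and of each other. Put $\hat A=N^{-1}\sum_tB_tX_tX_t^\top$. If $N\ge C_ns\log d$, then with probability at least $1-T^{-4}$:

- (i) $\|N^{-1}\sum_tB_tX_t\xi_t\|_\infty\le\mu(N)/2$ and $\|\hat AA^{-1}e_1-e_1\|_\infty\le\mu(N)/2$.
- (ii) Whenever $\|b^*\|_0\le k\le s$ and $\|\hat Ab^*-g\|_\infty\le\mu(N)/2$, the function $\frac12b^\top\hat Ab-g^\top b+\mu(N)\|b\|_1$ has a minimizer. Every minimizer $\hat b$ satisfies
$$\|\hat b-b^*\|\le C\sqrt k\,\mu(N),\qquad \|\hat b-b^*\|_1\le Ck\,\mu(N),$$
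where $C$ does not depend on $C_n$.

**Lemma 3.** Let $\tilde U$ be a random vector with $\|u^\top\tilde U\|_{\psi_2}\le C\|u\|$ for all $u$ and $\mathbb E[\tilde U\tilde U^\top]\succeq cI$. Let $r$ be a function of $\tilde U$ with $\|r\|_{\psi_2}\le C$ and $\mathbb E[\tilde Ur]=0$. Then there is a function $g$ of $\tilde U$ such that
$$\mathbb E[\tilde Ug]=0,\qquad \|g\|_\infty\le\log T,\qquad \|g\|_{\psi_2}\le C',\qquad \|g-r\|_{L^4}\le1/T .$$

**Lemma 4.** Let $I$ be a reference instance and fix a policy. For bounded functions $\phi=(\phi_0,\phi_1)$ of $U$, put
$$D=\sum_ic_i\mathbb E[(\omega^\top X)\phi_i(U)],\qquad J=\sum_{t\le T}\phi_{a_t}(U_t)^2,\qquad \bar J=\sup_{I'\in\mathcal N(I)}\mathbb E_{I'}J .$$
If $D>0$, then for every estimator and all $z,H>0$,
$$\inf_{I'\in\mathcal N(I)}\mathbb P_{I'}(|\hat\tau-\tau(I')|\le zD)\le2\Phi\big(z\sqrt{\bar J+H^{-2}}\big)-1+\frac{2H\|\phi\|_\infty}{\alpha^2}+\frac C{\sqrt{\log T}} .$$
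If $U$ and both $\phi_i(U)$ are centered, $\mathcal N(I)$ may be restricted throughout to instances with centered contexts.

Lemma 4 uses Theorem 3, whose proof uses only Lemmas 1 and 3.

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

*Step 1: estimation.* Given the earlier epochs, the data within an epoch are iid. In epoch $0$, each arm has second-moment matrix $\Sigma/2\succeq I_d/K$.

Suppose both matrices in epoch $k$ dominate $I_d/(2K)$. Lemma 2 with $B_t=\mathbf 1(a_t=i)$ gives
$$\|\hat\beta_i-\beta_i\|\le C\sqrt{s\log d/n_k}\le C/\sqrt{C_n}.$$
For large $C_n$, Lemma 1 then gives the same matrix bound in epoch $k+1$. The estimate thus holds in every epoch by induction.

Apply Lemma 2 also with $B_t=1$ and $b^*=\omega$. Since $n_{k_*-1}\ge T/(2\log T)$, with probability at least $1-T^{-3}$ the frozen estimates satisfy
$$\|\hat\beta_i-\beta_i\|\le C\rho,\qquad \|\hat\omega-\omega\|\le C\rho\sqrt{s_\Omega/s},\qquad \rho:=\sqrt{\kappa\log T}=o(\eta).\tag{4}$$
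Stage 1 has at most $4T/\log T$ rounds, so $n/T\to1$.

*Step 2: the greedy choices.* Epoch $0$ costs at most $CT\kappa$. By Lemma 1, each of the $O(\log T)$ later epochs costs at most $CT(\kappa\log T)^{(1+\nu)/2}$. The greedy choices in Stage 2 cost at most $CT(\kappa\log^2T)^{(1+\nu)/2}$. Rounds after a failed estimate contribute $o(1)$ in expectation, because $\mathbb E\Delta\le C$. The total is $O(R_0)$.

*Step 3: exploration.* Given Stage 1, exploration adds at most $T\,\mathbb E[p\Delta]$, where the expectation is over a fresh context. For the uniform rule this is $O(\varepsilon T)$.

For the budgeted rule, (4) and Lemma 1 give $G_1:=\mathbb E[\hat u\hat\Delta^{1/2}]=G+o(1)$. The contexts of epoch $k_*$ are independent of the frozen estimates. By Bernstein's inequality, $\hat G=G_1+o(1)$ outside an event of probability $T^{-3}$. From (2),
$$\mathbb E[q\hat\Delta]\le G_1+C\eta,\qquad \mathbb E\big[q|\Delta-\hat\Delta|\big]\le C\rho/\eta=o(1).$$
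Consequently
$$\max\{\mathbb E[p\hat\Delta],\ \mathbb E[p\Delta]\}\le(1+o(1))R/T,\tag{5}$$
which proves the claim. ∎

### B.2 Proof of Theorem 2

Condition on Stage 1 and on the good events above. Put
$$\sigma^2=\sum_ic_i^2\,\mathbb E\big[(\hat\omega^\top X)^2/\pi_i(X)\big],\qquad \underline p=\inf_xp(x).$$

*Step 1: the variance.* For the uniform rule, Lemma 1 gives $\sigma^2=(1+o(1))V_\varepsilon$.

For the budgeted rule, $\sigma^2=\mathbb E[\hat u^2/p]+O(1)$. By (2),
$$\mathbb E[\hat u^2/p]\le C+\frac{T\hat G}R\,\mathbb E\big[\hat u(\hat\Delta^{1/2}+\eta)\big]=(1+o(1))\frac{TG^2}R .$$
Cauchy–Schwarz gives $\mathbb E[\hat u^2/p]\,\mathbb E[p\hat\Delta]\ge G_1^2$, and (5) turns this into the matching lower bound. In both cases $\sigma^2/n=(1+o(1))v$.

The variable $n\hat v$ has mean $\sigma^2$ and variance at most $C/(n\underline p^3)$. Its relative variance is $O(1/(\varepsilon T))$ in case (i). In case (ii), $\underline p\ge c\eta R/T$, so its relative variance is $O(\eta^{-3}/R)$. Both tend to zero, and hence $\hat v/v\to1$ in probability.

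*Step 2: the error.* Let $\delta_i=\beta_i-\hat\beta_i$. The residual in round $t$ is $\xi_t+X_t^\top\delta_{a_t}$. Actions in Stage 2 do not depend on that stage's rewards. Given its contexts and actions, the noise contribution to $\hat\tau^{\rm IPW}-\tau$ is therefore exactly $N(0,\hat v)$.

Since $\delta_{i(1)}=\omega^\top\Sigma\delta_i$, the remaining contribution has mean
$$\sum_ic_i(\hat\omega-\omega)^\top\Sigma\delta_i=O\big(\sqrt{ss_\Omega}\,\log d\log T/T\big)=o(T^{-1/2}),$$
by (4) and (1). Its variance is at most $C\rho^2/(n\underline p)\le Cv\rho^2/\eta=o(v)$. Since $v\ge c/T$, Slutsky's theorem finishes the proof. ∎

### B.3 Proof of Proposition 1

Given a good Stage 1, the matrix $\tilde\Lambda_i=\mathbb E[\pi_i(X)XX^\top]$ is within $o(1)$ of $(1-\varepsilon/2)\Lambda_i+(\varepsilon/2)\Lambda_{1-i}$. By Lemma 2, with probability tending to one, the weights $e_1^\top\tilde\Lambda_i^{-1}X_t$ are feasible and $\|\tilde\beta_i-\beta_i\|_1\le Cs\mu(n)$. Minimality and Chebyshev's inequality give
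$$n^{-1}\sum_tc_{a_t}^2w_t^2\le A_\varepsilon+o_p(1).$$
Now
$$\hat\tau^{\rm AW}-\tau=\frac1n\sum_tc_{a_t}w_t\xi_t+\sum_ic_i\Big(\frac1n\sum_{t:a_t=i}w_tX_t-e_1\Big)^\top(\beta_i-\tilde\beta_i).$$
The first term is conditionally a centered normal with variance at most $(A_\varepsilon+o_p(1))/n$. The second has absolute value at most $Cs\mu(n)^2\le C\kappa$. ∎

### B.4 Proof of Theorem 3

*Step 1: construction.* Let $\Sigma_U=\mathbb E[UU^\top]$ and set
$$b_i=\Sigma_U^{-1}\mathbb E[Uf_i(U)],\qquad r_i=f_i(U)-b_i^\top U .$$
Then $\|b_i\|\le C\alpha^2$, $\|r_i\|_{\psi_2}\le C\alpha^2$ and $\mathbb E[Ur_i]=0$. Lemma 3, applied to $r_i/\alpha^2$ with $\tilde U=U$, gives functions $g_i(U)$ with
$$\mathbb E[Ug_i]=0,\quad \|g_i\|_\infty\le\alpha^2\log T,\quad \|g_i\|_{\psi_2}\le C\alpha^2,\quad \|g_i-r_i\|_{L^4}\le\alpha^2/T.\tag{6}$$
In case (iii), use $\tilde U=(1,U)$, which also gives $\mathbb Eg_i=0$.

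Split $Z$ into blocks $Z^{(0)},Z^{(1)}\in\mathbb R^{d_1}$. Let $m=\lfloor s/2\rfloor$. For a subset $S\subset\{1,\dots,d_1\}$ of size $m$, put
$$W_i=m^{-1/2}\sum_{j\in S}Z^{(i)}_j,$$
and let $\bar W_i$ be $W_i$ clipped to $[-\log T,\log T]$. We regard $g,r,W,\bar W$ as vectors in $\mathbb R^2$. Define $I_{f,S}=(P',\beta'_0,\beta'_1)$ by
$$\frac{dP'}{dP}=1+\Theta_S,\qquad \Theta_S=\frac{g(U)^\top\bar W}{\alpha},\qquad \langle\beta_i',X\rangle=\langle\beta_i,X\rangle+b_i^\top U+\alpha W_i .\tag{7}$$
Since $\Sigma$ is block diagonal, $b_{i(1)}=\mathbb E[(\omega^\top X)f_i(U)]$. This proves (i).

*Step 2: membership in $\mathcal N(I)$.* We have $|\Theta_S|\le2\alpha\log^2T\le T^{-1/7}$. The function $\Theta_S$ is odd in $Z$. Thus $P'$ is a probability measure with the same law of $U$ and the same $\mathbb E[ZZ^\top]$ as $P$. By (6),
$$\mathbb E_{P'}[UZ^\top]=\alpha^{-1}\sum_i\mathbb E[Ug_i]\,\mathbb E[\bar W_iZ^\top]=0 .$$
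Hence $\Sigma'=\Sigma$. The same computation gives $\mathbb E_{P'}Z=0$ in case (iii).

The vectors $\beta_i'$ are $s$-sparse and within $2\alpha$ of $\beta_i$. As $1/2\le dP'/dP\le2$, sub-Gaussianity is inherited, and diversity follows from Lemma 1. It suffices to check the margin condition under $P$. Write
$$\theta'^\top X=Y_0+\alpha Y_1,\qquad Y_0=\theta^\top X+(b_1-b_0)^\top U,\qquad Y_1=W_1-W_0 .$$
The variables $Y_0,Y_1$ are independent. For $h\ge\alpha$, Markov's inequality gives
$$\mathbb P(|Y_0|\le h)\le K(2h)^\nu+C\alpha^2/h\le Ch^\nu.\tag{8}$$
Conditioning on $Y_1$ then gives, for $h\ge\alpha$,
$$\mathbb P(|Y_0+\alpha Y_1|\le h)\le Ch^\nu\,\mathbb E(1+|Y_1|)^\nu\le Ch^\nu .$$

For smaller $h$ we use Theorem 1.2 of Rudelson and Vershynin (2015): a linear combination, with coefficients of unit Euclidean norm, of independent variables with densities at most $K$ has density at most $\sqrt2K$. It applies to each $W_i$. Splitting the convolution integral shows that the density of $Y_1$ at $y$ is at most
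$$2\sqrt2K\,\mathbb P(|W_0|\ge|y|/2)\le Ce^{-cy^2}.$$
For $h<\alpha$, conditioning on $Y_0$ and using (8) yields
$$\mathbb P(|Y_0+\alpha Y_1|\le h)\le\frac{Ch}\alpha\,\mathbb Ee^{-cY_0^2/\alpha^2}\le\frac{Ch}\alpha\sum_{j\ge1}e^{-c(j-1)^2}(j\alpha)^\nu\le Ch^\nu .$$
The last step uses $\nu\le1$. Thus $I_{f,S}\in\mathcal N(I)$.

*Step 3: the mixture hides $S$.* Reveal both rewards $y(0),y(1)$ in every round, with independent noises. Any policy can be simulated from these iid observations, so it is enough to bound their total variation distance.

Put $\zeta_i=y(i)-\langle\beta_i,X\rangle-f_i(U)$. Under $I_{f,S}$, given $X$, we have $\zeta\sim N(\Gamma,I_2)$ with $\Gamma=\alpha W-r$. Relative to $\mathbb P_0=P\otimes N(0,I_2)$, one observation $(X,\zeta)$ has density
$$\ell_S=(1+\Theta_S)e^{\Xi},\qquad \Xi=\Gamma^\top\zeta-\|\Gamma\|^2/2 .$$
All norms of random variables below are under $\mathbb P_0$. Both $\Xi$ and $\Theta_S$ have $\psi_1$-norm at most $C\alpha$, and $\alpha\to0$. Each fixed moment of $e^{|\Xi|}$ is therefore bounded, and Hölder's inequality gives
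$$\|\ell_S-1\|_{L^4}\le C\alpha,\qquad \|1/\ell_S\|_{L^2}\le C.$$

Let $\bar\ell=\mathbb E_0[\ell_S\mid U,\zeta]$, which does not depend on $S$. By Jensen's inequality it satisfies the same two bounds. Let $\bar Q$ be the law with density $\bar\ell$, and put $L_S=\ell_S/\bar\ell$. Then
$$\mathbb E_{\bar Q}(L_S-1)^2=\mathbb E_0\frac{(\ell_S-\bar\ell)^2}{\bar\ell}\le\|\ell_S-\bar\ell\|_{L^4}^2\,\|1/\bar\ell\|_{L^2}\le C_2\alpha^2,$$
where $C_2$ does not depend on $c_*$.

Under $\bar Q$, given $(U,\zeta)$, the variable $L_S$ has mean one and is a symmetric function of the $m$ iid pairs $(Z_j^{(0)},Z_j^{(1)})_{j\in S}$. Hoeffding (1948, Theorem 5.1) shows that two evaluations of a square-integrable symmetric function that share $k$ of their $m$ iid arguments have covariance at most $k/m$ times its variance. Hence
$$\mathbb E_{\bar Q}[L_SL_{S'}]\le1+C_2\alpha^2|S\cap S'|/m .$$

Choose $c_*=\iota/(3C_2)$. Since $m\ge s/3$, we have $C_2T\alpha^2/m\le\iota\log d$. For independent uniform $S,S'$, the overlap is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(m,m/d_1)$ variable (Hoeffding, 1963, Theorem 4). The $\chi^2$-divergence of the $T$-sample mixture from $\bar Q^{\otimes T}$ therefore satisfies
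$$1+\chi^2=\mathbb E_{S,S'}\big(\mathbb E_{\bar Q}[L_SL_{S'}]\big)^T\le\mathbb E\,d^{\iota|S\cap S'|}\le\exp(m^2d^\iota/d_1)\le\exp(2d^{-\iota}).\tag{9}$$

*Step 4: $\bar Q$ is close to $Q_f$.* Write $O_4(x)$ for a variable of $L^4$-norm at most $Cx$. We use $|e^\Xi-1-\Xi-\Xi^2/2|\le|\Xi|^3e^{|\Xi|}$ and the fact that $g$ and $r$ have $\psi_2$-norm $O(\alpha^2)$. This gives
$$\ell_S=1+\Theta_S+\alpha W^\top\zeta+(g^\top\bar W)(W^\top\zeta)-r^\top\zeta+\frac{\alpha^2}2\big\{(W^\top\zeta)^2-\|W\|^2\big\}+O_4(\alpha^3).$$

Average over $Z$. The terms $\Theta_S$ and $\alpha W^\top\zeta$ vanish by symmetry. Moreover $\mathbb E[WW^\top]=I_2$ and $\mathbb E[\bar WW^\top]=(1+O(1/T))I_2$. By (6), the terms containing $g$ and $r$ cancel up to $O_4(\alpha^2/T)$. Since $1/T\le\alpha$,
$$\bar\ell=1+\tfrac12\alpha^2(\|\zeta\|^2-2)+O_4(\alpha^3).$$
The density of $Q_f$ relative to $\mathbb P_0$ is
$$\ell^\circ=\frac1{1+\alpha^2}\exp\Big\{\frac{\alpha^2\|\zeta\|^2}{2(1+\alpha^2)}\Big\}=1+\tfrac12\alpha^2(\|\zeta\|^2-2)+O_4(\alpha^4).$$
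It follows that
$$\chi^2(Q_f,\bar Q)\le\|\ell^\circ-\bar\ell\|_{L^4}^2\|1/\bar\ell\|_{L^2}\le C\alpha^6\le\frac{C}{T\log T}.$$
For $T$ independent observations, this divergence is at most $C/\log T$. Together with (9), the inequality $\mathrm{TV}\le\sqrt{\chi^2}$ and the triangle inequality, this proves (ii). ∎

### B.5 Proof of Theorem 4

We first record two facts that are also used in the next two proofs. Unprimed quantities refer to the reference instance, so $\Delta$, $a^*$ and $\omega^\top X$ are functions of $U$.

First, if $R\ge R_0$, then $\min(\kappa,R^{-1/2})^3\le\kappa/R\le1/(T\log^2T)$. Therefore
$$\min(\alpha^2,R^{-1/2})\ge c\min(\kappa,R^{-1/2}),\qquad\text{and}\qquad \kappa\sqrt R\to\infty\ \Longrightarrow\ \alpha^2\sqrt R\to\infty.\tag{10}$$

Second, under every $I'\in\mathcal N(I)$, sub-Gaussianity gives
$$\mathbb P_{I'}\big(|(\theta'-\theta)^\top X|>T^{-1/8}\big)\le T^{-2}.\tag{11}$$
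Outside this event, for fixed $M$ and $\Delta(X)\ge1/M$, the two instances have the same optimal arm and $\Delta(X)\le(1+o(1))\Delta'(X)$.

Fix a large $M$ and take
$$\phi_i=R^{-1/2}\,\mathrm{sign}(c_i\omega^\top X)\,\Delta^{1/2}\,\mathbf 1\{a^*\ne i,\ 1/M\le\Delta\le M\}.\tag{12}$$
Then $\phi_{a_t}(U_t)^2$ is zero unless $a_t\ne a^*(X_t)$ and $1/M\le\Delta(X_t)\le M$, in which case it is at most $\Delta(X_t)/R$. By (11) and the regret constraint,
$$\bar J\le1+o(1)+\frac{M}{RT}=1+o(1).$$
By (10), $\|\phi\|_\infty\le\sqrt{M/R}=o(\alpha^2)$.

Finally, $D=G_M/\sqrt R$, where $G_M$ is the expectation defining $G$ restricted to $1/M\le\Delta\le M$. Outside that range $\Delta^{1/2}\le(1+\Delta)/\sqrt M$, so $G_M\ge G-C/\sqrt M$. Apply Lemma 4 with $zG/G_M$ in place of $z$. Letting $T\to\infty$, and then $H,M\to\infty$, proves (3). ∎

### B.6 Proof of Theorem 5

Let $\bar\pi_i(x)$ equal $1-\bar\varepsilon/2$ if $a^*(x)=i$, and $\bar\varepsilon/2$ otherwise. Then
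$$V:=V_{\bar\varepsilon}=\sum_ic_i^2\,\mathbb E\big[(\omega^\top X)^2/\bar\pi_i\big]\asymp1/\bar\varepsilon .$$
For a fixed large $M$, take
$$\phi_i=\frac{c_i\,\omega^\top X}{\bar\pi_i\sqrt{TV}}\ \mathbf 1\{|\omega^\top X|\le M,\ \Delta\ge1/M\}.$$
We have $\|\phi\|_\infty^2\le CM^2/(T\bar\varepsilon)$. Thus $\|\phi\|_\infty=o(\alpha^2)$ by (10) with $R=T\bar\varepsilon$.

Let $a_t^\circ$ be the arm obtained by applying the policy's switching coin to $a^*(X_t)$. For $I'\in\mathcal N(I)$,
$$\mathbb E_{I'}\sum_t\phi_{a_t^\circ}(U_t)^2=T\,\mathbb E_{P'}\sum_i\bar\pi_i\phi_i^2\le1+T^{-1/7}.$$
The summands of $J$ differ from these only when $\Delta(X_t)\ge1/M$ and the tentative arm differs from $a^*(X_t)$. By (11) and the hypothesis on the tentative arms, the expected number of such rounds is $o(T\bar\varepsilon)$. Each contributes at most $\|\phi\|_\infty^2$. Hence $\bar J\le1+o(1)$.

Here $D=V_M/\sqrt{TV}$, where $V_M$ is the expression for $V$ with the indicator inserted. Cauchy–Schwarz gives
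$$1-V_M/V\le C\,\mathbb P\big(|\omega^\top X|>M\text{ or }\Delta<1/M\big)^{1/2}\le CM^{-\nu/2}.$$
Apply Lemma 4 with $zV/V_M$ in place of $z$. Let $T\to\infty$, and then $H,M\to\infty$. ∎

### B.7 Proof of Theorem 6

*Upper bound.* By Theorem 1 and Proposition 1, the choice $\varepsilon=0$ respects the budget and gives radius $C(T^{-1/2}+\kappa)$. By Theorems 1 and 2, the choice $\varepsilon=cR/T$ with small $c$ respects the budget and gives radius $CR^{-1/2}$. Use the better of the two.

*Lower bound.* Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, with $\beta_1=e_2$ and $\beta_0=0$. This is a reference instance with an absolute constant, and it has $\Sigma=I_d$ and $\Lambda_i=I_d/2$. Its neighborhood lies in $\mathcal I(s,K)$ for large $K$.

Take (12) with $M=2$ and multiply it by $\min\{1,\alpha^2\sqrt R/20\}$. These functions are odd in $X_{(1)}$ and hence centered. For any policy respecting the budget, the calculation in B.5 and (10) give
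$$\bar J\le2,\qquad \|\phi\|_\infty\le\sqrt2\,\alpha^2/20,\qquad D\ge c\min(\kappa,R^{-1/2}).$$
Lemma 4 with $H=1$ and $z=1/2$ bounds the worst-case coverage at radius $D/2$ by
$$2\Phi(\sqrt3/2)-1+\sqrt2/10+o(1)<0.95 .$$
Thus $\mathrm{rad}(R)\ge D/2$.

For the remaining term, choose $i$ with $c_i\ne0$ and increase $\beta_{i(1)}$ by $T^{-1/2}$. The new instance is in the class: symmetry gives $\Lambda_0=\Lambda_1=I_d/2$, and the bounded density of $X_{(2)}$ gives the margin condition. Under any policy, the two trajectory laws have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Coverage $0.95$ at both instances, with radius below $|c_i|/(2\sqrt T)$, would force that distance to be at least $0.9$. Hence $\mathrm{rad}(R)\ge c/\sqrt T$.

All instances used here are centered, are supported on the cube, and have $\Sigma=I_d$. ∎

## C Proofs of the Technical Lemmas

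### C.1 Proof of Lemma 1

Diversity gives $\omega^\top\Lambda_i\omega\asymp1$, so $V_\varepsilon\asymp1/\varepsilon$. The bound $G\le C$ follows from Assumption 1(a).

Choose $i$ with $c_i\neq0$. Then $\mathbb E[(\omega^\top X)^2\mathbf 1(a^*\ne i)]\ge c$. By Cauchy–Schwarz and the margin condition, at least half of this remains after restricting to $\{\Delta>h,\ |\omega^\top X|\le1/h\}$ for a small constant $h$. On that set, $|\omega^\top X|\Delta^{1/2}\ge h^{3/2}(\omega^\top X)^2$. Hence $G\ge c$.

Let $Y=|(\theta'-\theta)^\top X|$. The event $a_{\theta'}\ne a^*$ implies $\Delta\le Y$, so its probability is at most
$$\mathbb P(\Delta\le\sqrt\delta)+\mathbb P(Y>\sqrt\delta)\le C\delta^{\nu/2}.$$
Cauchy–Schwarz and bounded fourth moments give the matrix bound. Next,
$$\mathbb E[\Delta\mathbf 1(\Delta\le Y)]\le Kh^{1+\nu}+\mathbb E[Y\mathbf 1(Y>h)].$$
The choice $h=C\delta\sqrt{\log T}$ gives the regret bound.

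The continuity statement follows from these estimates, Hölder's inequality, the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, and the lower bounds on $G$ and $\omega^\top\Lambda_i\omega$. ∎

### C.2 Proof of Lemma 2

Each coordinate in (i) is an average of centered iid variables with bounded $\psi_1$-norm. Bernstein's inequality, a union bound and $T\le d^{100}$ prove (i).

For (ii), bounded fourth moments give a constant $M$ with $\mathbb E[B\min\{(u^\top X)^2,M\}]\ge1/(4K)$ for every unit vector $u$. The map $x\mapsto\min(x^2,M)$ is $2\sqrt M$-Lipschitz. By symmetrization and contraction, the expected largest deviation of the corresponding sample mean, over unit vectors with $\|u\|_1\le4\sqrt s$, is at most $C\sqrt{s\log d/N}$. For large $C_n$, the bounded differences inequality then gives, with probability at least $1-e^{-cN}$,
$$u^\top\hat Au\ge\|u\|^2/(8K)\qquad\text{whenever }\|u\|_1\le4\sqrt s\|u\|.$$

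Let $S$ be the support of $b^*$ and write $\mu=\mu(N)$. If the objective at $b^*+u$ is no larger than at $b^*$, then
$$u^\top\hat Au\le3\mu\|u_S\|_1-\mu\|u_{S^c}\|_1 .$$
This implies $\|u\|_1\le4\sqrt k\|u\|$, and then $\|u\|\le24K\sqrt k\,\mu$. The sublevel set is therefore compact, so a minimizer exists and satisfies both bounds. ∎

### C.3 Proof of Lemma 3

Let $[x]$ denote clipping to $[-\log T,\log T]$, and let $\tilde\Sigma=\mathbb E[\tilde U\tilde U^\top]$. Define the continuous map
$$F(b)=b+\tilde\Sigma^{-1}\mathbb E\big(\tilde U[r-b^\top\tilde U]\big)=\tilde\Sigma^{-1}\mathbb E\Big(\tilde U\big\{[r-b^\top\tilde U]-(r-b^\top\tilde U)\big\}\Big).$$
For $\|b\|\le T^{-2}$, the term in braces has $L^4$-norm at most $Ce^{-c\log^2T}$. Also $\|\mathbb E[\tilde UY]\|\le C\|Y\|_{L^2}$ for every $Y$. Thus $F$ maps the ball of radius $T^{-2}$ into itself.

By Brouwer's theorem, $F$ has a fixed point $b$. The function $g=[r-b^\top\tilde U]$ then satisfies $\mathbb E[\tilde Ug]=0$. The other three properties follow from the clipping bound and $\|b\|\le T^{-2}$. ∎

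### C.4 Proof of Lemma 4

We use a Gaussian prior and the concavity of normal coverage in the sample size. The latter idea goes back to Stein and Wald (1947).

Draw $\lambda\sim N(0,H^2)$ and run the policy in $Q_{\lambda\phi}$. The context law and the policy contribute factors to the likelihood that do not involve $\lambda$. The posterior of $\lambda$ is therefore normal with precision
$$H^{-2}+J/(1+\alpha^2)\le H^{-2}+J.$$
The posterior probability of the event $\mathcal C=\{|\hat\tau-\tau(I)-\lambda D|\le zD\}$ is thus at most
$$F(J):=2\Phi\big(z\sqrt{J+H^{-2}}\big)-1 .$$
The function $F$ is increasing and concave, with values in $[0,1]$. Averaging gives
$$\mathbb E_\lambda\,Q_{\lambda\phi}(\mathcal C)\le\mathbb E_\lambda\,\mathbb E_{Q_{\lambda\phi}}F(J).\tag{13}$$

Let $\gamma_*$ be the infimum in the statement. For each $\lambda$ with $|\lambda|\|\phi\|_\infty\le\alpha^2$, Theorem 3 provides instances in $\mathcal N(I)$ with target $\tau(I)+\lambda D$. Its total variation bound and Jensen's inequality give
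$$Q_{\lambda\phi}(\mathcal C)\ge\gamma_*-\frac{C}{\sqrt{\log T}},\qquad \mathbb E_{Q_{\lambda\phi}}F(J)\le F(\bar J)+\frac{C}{\sqrt{\log T}}.$$
By Markov's inequality, the other values of $\lambda$ have prior probability at most $H\|\phi\|_\infty/\alpha^2$. Substituting into both sides of (13) proves the bound. The centered version follows from Theorem 3(iii). ∎
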